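\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Open problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{No Full-Support Prior Gives the Bayes Optimal Algorithm\\ a Frequentist Rate in Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget best arm identification with $K$ normal arms and $T$ samples. Komiyama (2022) found a three-armed instance on which the Bayes optimal algorithm for the flat prior has only polynomially small frequentist simple regret. We prove that no other prior of full support restores exponential decay. For every $K\ge3$, every such prior, and every instance with a unique best arm, some relabeling of the arms has simple regret at least $\exp(-g^2T/8-o(T))$, where $g$ is the gap between the \emph{second and third} best arms. No density, smoothness, or independence is assumed. For $g=0$ the bound is $e^{-o(T)}$, and this is best possible: any prescribed subexponential rate is attained on all instances under a suitable smooth prior. That prior can be chosen so that no instance has an exponential rate. Hence Komiyama's almost-everywhere conjecture fails in the class of smooth densities that are positive wherever the best arm is unique. Finally, we give a full-support prior under which the algorithm misses the best arm of Komiyama's instance with probability tending to one.
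\end{abstract}

\section*{Quote}

In 1650, Oliver Cromwell wrote to the General Assembly of the Church of Scotland:
\begin{quote}
I beseech you, in the bowels of Christ, think it possible you may be mistaken.
\end{quote}
\citet{lindley} gave Cromwell's name to the rule that a prior should exclude nothing that is possible. This paper concerns a forecaster who obeys the rule and then plans the experiment perfectly.

\section{Introduction}

In fixed-budget best arm identification (BAI), a forecaster divides a given number of samples adaptively among several arms and then names the arm that it believes to have the largest mean \citep{audibert}. Even uniform sampling makes the probability of a mistake exponentially small on every instance with a unique best arm. A forecaster who has a prior can instead use the Bayes optimal algorithm, which minimizes the prior average of the simple regret by dynamic programming.

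\citet{komiyama} showed that this algorithm can lose the exponential guarantee. Under the flat prior, its simple regret on the instance $(0,0,\Delta)$ is $\Omega(T^{-C})$. The proof relies on the posterior being a product of normal distributions. The accompanying explanation is that the Bayesian simple regret is polynomially small, so the algorithm ignores events of much smaller probability.

This leaves open whether the fault lies with the prior or with Bayes optimality itself. There are two reasons to hope that another prior would help. A prior with very little mass near ties makes the Bayesian simple regret almost exponentially small, so very rare events matter. A dependent prior can make samples of an inferior arm informative about the leading arms, so the algorithm has a reason to keep drawing every arm.

We show that no prior of full support, however irregular or dependent, gives exponential decay on all instances. Two constructions then show that both ends of the remaining range occur. Under one prior, the regret is as close to exponential as we wish on every instance, yet exponential on none. Under another, the regret on $(0,0,\Delta)$ does not tend to zero.

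Section~\ref{sec_boa} describes the Bayes optimal algorithm for a general prior, and Section~\ref{sec_main} states the results. Section~\ref{sec_proof} derives the main theorem from three lemmas, and Section~\ref{sec_sketch} explains the ideas behind the remaining arguments. Sections~\ref{sec_related} and~\ref{sec_disc} cover related work and open questions. The appendices contain all remaining proofs.

\subsection{Problem setup}

An instance is a vector $\mu\in\Real^K$ of means. In round $t=1,\dots,T$, an algorithm draws an arm $I(t)\in[K]$ and observes $X(t)\sim\Normal(\mu_{I(t)},1)$. It then recommends an arm $J$. Here $I(t)$ is $\mathcal F_{t-1}$-measurable and $J$ is $\mathcal F_T$-measurable, where $\mathcal F_t$ is generated by a random seed and the first $t$ rewards. The algorithm may depend on $T$ in any way. We write $N_i(t)$ for the number of draws of arm $i$ in the first $t$ rounds. When convenient, we regard the successive rewards of each arm as generated in advance.

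Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the sorted means, let $\Delta(\mu)=\mu_{(1)}-\mu_{(2)}$, and let $\Theta=\{\mu:\Delta(\mu)>0\}$. The frequentist and Bayesian simple regrets of an algorithm $A$ are
\[
\Reg_\mu(T,A)=\Ex_\mu[\mu_{(1)}-\mu_J],\qquad
\Reg_H(T,A)=\int \Reg_\lambda(T,A)\,dH(\lambda).
\]
A \emph{prior} $H$ is a probability measure on $\Real^K$ with a finite first moment. It does not depend on $T$. It has \emph{full support} if every nonempty open set has positive mass. Throughout, $\|\cdot\|$ is the maximum norm and $B(y,\rho)$ is an open ball in this norm.

\subsection{Convergence rates}

\begin{definition}[Frequentist rate; \citealp{komiyama}]
An algorithm has a frequentist rate if there is a function $\Gamma:\Theta\to(0,\infty)$ such that $\Reg_\mu(T,A)\le e^{-\Gamma(\mu)T+o(T)}$ for each fixed $\mu\in\Theta$.
\end{definition}

The uniform algorithm draws each arm $\lfloor T/K\rfloor$ times and recommends the largest empirical mean. Its probability of error is at most
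\begin{equation}\label{eq_unif}
K\exp\bigl(-\lfloor T/K\rfloor\,\Delta(\mu)^2/4\bigr),
\end{equation}
so it has the frequentist rate $\Delta(\mu)^2/(4K)$.

\section{The Bayes Optimal Algorithm for a General Prior}\label{sec_boa}

\begin{definition}[Bayes optimality]
An algorithm $A^*$ is Bayes optimal for $H$ if it minimizes $\Reg_H(T,\cdot)$ for every $T$. Ties may be broken arbitrarily.
\end{definition}

Let $\ell_j(\lambda)=\lambda_{(1)}-\lambda_j$. Define measures $dH_j\propto\ell_j\,dH$, with a common constant chosen so that $\sum_jH_j(\Real^K)=1$. A \emph{state} $(m,N)$ lists the empirical means and the numbers of draws, with $m_i=0$ if $N_i=0$. For a given state, put
\[
w(\lambda)=\exp\Bigl(-\frac12\sum_iN_i(\lambda_i-m_i)^2\Bigr),\qquad
dW_j=w\,dH_j,\qquad Z_j(m,N)=W_j(\Real^K)\le1.
\]
The likelihood is proportional to $w$. Thus $Z_j$ is the posterior loss of recommending arm $j$, up to a factor that does not depend on $j$.

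A \emph{continuation} from the state spends the remaining $T-\sum_iN_i$ rounds and then recommends an arm. Its loss is
\[
L=\sum_j\int\Prob_\lambda[J=j]\,dW_j(\lambda),
\]
where $\Prob_\lambda$ refers to the remaining rounds. It is \emph{optimal} if it minimizes $L$. Backward induction provides optimal continuations and gives two standard facts.
\begin{itemize}
\item[(O1)] An optimal continuation almost surely recommends a minimizer of $Z_j$ at the final state.
\item[(O2)] For every stopping time $\tau\le T$ and almost every history up to $\tau$, the remainder of $A^*$ is an optimal continuation.
\end{itemize}
Indeed, if either failed, switching to the backward induction policy on the offending histories would lower the loss. All laws of the history used below are mutually absolutely continuous, so their null sets agree.

\section{Main Result: A Lower Bound for Every Full-Support Prior}\label{sec_main}

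Let $\Pi(\mu)$ be the set of instances obtained by permuting the coordinates of $\mu$.

\begin{thm}[Main theorem]\label{thm_main}
Let $K\ge3$, let $H$ have full support, and let $A^*$ be Bayes optimal for $H$. For every $\mu\in\Theta$,
\[
\max_{\mu'\in\Pi(\mu)}\Reg_{\mu'}(T,A^*)\ \ge\
\exp\Bigl(-\frac{(\mu_{(2)}-\mu_{(3)})^2}{8}\,T-o(T)\Bigr).
\]
In particular, taking $\mu_{(2)}=\mu_{(3)}$ shows that $A^*$ has no frequentist rate.
\end{thm}

The exponent depends neither on the prior nor on the lead of the best arm. By Eq.~\eqref{eq_unif}, the maximum is exponentially larger than the regret of the uniform algorithm on the open set where $\mu_{(2)}-\mu_{(3)}<\sqrt{2/K}\,\Delta(\mu)$. If $H$ is exchangeable and $A^*$ begins by shuffling the arms uniformly, then all relabelings have the same regret, and the bound holds at $\mu$ itself.

\begin{remark}[Other losses and the flat prior]
The proof uses only that the $\ell_j$ are nonnegative and integrable, that $\ell_j(\lambda)=0$ exactly when $\lambda_j=\lambda_{(1)}$, and that $\lambda_i\ge\lambda_j$ implies $\ell_i(\lambda)\le\ell_j(\lambda)$. The theorem therefore also covers the algorithm that maximizes the Bayesian probability of correct selection. It covers the flat prior too: condition on one initial reward from each arm, apply the theorem to the resulting normal posterior, and apply Fatou's lemma to the sum of the regrets over $\Pi(\mu)$.
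\end{remark}

The next theorem shows that the bound $e^{-o(T)}$ at a tie cannot be replaced by any specific subexponential function.

\begin{thm}[Almost exponential everywhere, exponential nowhere]\label{thm_sharp}
Let $K\ge2$ and $b_T=o(T)$. There is a prior with a bounded $C^\infty$ density, positive on $\Theta$, such that every Bayes optimal algorithm satisfies the following for every $\mu\in\Theta$:
\begin{itemize}
\item[(a)] $\Reg_\mu(T,A^*)\le e^{-b_T}$ for all sufficiently large $T$;
\item[(b)] $\limsup_{T\to\infty}T^{-1}\log\Reg_\mu(T,A^*)=0$.
\end{itemize}
\end{thm}

\citet{komiyama} conjectured that, under unspecified regularity conditions on the prior, the regret is exponentially small on almost all instances. Part (b) shows that these conditions must go beyond smoothness, boundedness, and positivity almost everywhere, even for two arms. It does not decide the conjecture for the flat prior.

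\begin{thm}[Inconsistency]\label{thm_incons}
Let $K\ge3$. Let $H'$ be the law of $(U,0,-1,\dots,-1)$ with $U\sim\Normal(0,1)$, and let $H''$ have density proportional to $\exp(-\|\lambda\|^2-\lambda_1^{-6}-\Delta(\lambda)^{-6})$. Every Bayes optimal algorithm for the full-support prior $(H'+H'')/2$ satisfies
\[
\Prob_\mu[J\in\{1,2\}]\to1\qquad\text{whenever }\mu_1=0.
\]
In particular, for $K=3$ and $\Delta>0$, its simple regret on $(0,0,\Delta)$ converges to $\Delta$.
\end{thm}

This failure is due to the sampling rule. With uniform sampling, the Bayes recommendation for any full-support prior has a frequentist rate, by Lemma~\ref{lem_support}(iii) in the appendix.

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

As in \citet{komiyama}, we hide the best arm behind two competing arms. Because the prior is arbitrary, we do not know in which order the algorithm explores. We therefore decide which arm is best only after seeing which one it leaves for last.

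Fix $\mu\in\Theta$ and $0<\eps\le1/200$, and put
\[
g=\mu_{(2)}-\mu_{(3)},\qquad M=\|\mu\|+2,\qquad \alpha=\eps^{K+1},\qquad \delta=\alpha\eps^2.
\]
The letter $C$ denotes constants that depend only on $K$ and $\mu$. In this section and in Appendices~\ref{app_abandon} and~\ref{app_late}, we assume that $T$ exceeds a threshold depending only on $H,K,\mu,\eps$. All $o(\cdot)$ terms there are uniform over the states considered.

\begin{lem}[Change of measure]\label{lem_com}
Let $\Q$ be the law of the history when $X(t)\sim\Normal(q_t,1)$ given $\mathcal F_{t-1}$, where $q_t$ is bounded and $\mathcal F_{t-1}$-measurable. If $\lambda\in\Real^K$, $a>0$, and $\frac12\sum_t(q_t-\lambda_{I(t)})^2\le a$ on an event $\mathcal E$, then
\[
\sqrt{-\log\Prob_\lambda[\mathcal E]}\le\sqrt a+\sqrt{-\log\Q[\mathcal E]}.
\]
\end{lem}

\begin{lem}[A trailing arm can be abandoned]\label{lem_abandon}
Consider a state with at least $\eps T$ rounds remaining, with $\|m\|\le M$ and $\min_iN_i\ge\alpha T$, and with
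\[
\delta/2\le m_1-m_2\le2\delta,\qquad m_i\le m_2-\eps/2\quad(i\ge3).
\]
For every optimal continuation, there is $\lambda$ with $\|\lambda-m\|\le\eps/8$ such that
\[
\Prob_\lambda[J=2,\ \text{arm $K$ is drawn at most $\eps T$ more times}]\ge e^{-\eps T}.
\]
\end{lem}

\begin{lem}[A neglected arm can be rejected]\label{lem_late}
Consider a state with at least $\eps T$ rounds remaining. Suppose that $|m_i|\le M$ and $N_i\ge\alpha T$ for $i<K$, and that $m_i\le m_1-\delta/2$ for $1<i<K$. Suppose also that $N_K\le\eps^2T$ and that $N_K(m_K-u)^2\le\sqrt T$ for some $u\in[-M,m_1]$. For every optimal continuation, there is $\lambda$ with $\|\lambda\|\le M+1$ such that $\Prob_\lambda[J\ne K]\ge e^{-\eps T}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
\emph{Step 1: An auxiliary law.}
Let $c=(\mu_{(2)}+\mu_{(3)})/2$ and $n_i=\lceil\eps^{K+2-i}T\rceil$ for $i\in[K]$. Define
\[
v_1=c+\delta,\qquad v_2=c,\qquad v_i=\mu_{(i+1)}-\eps\quad(3\le i<K),\qquad v_K=c-\eps.
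\]
We run $A^*$ and label the arms in stages $1,\dots,K$. In stage $i$, the rewards of all unlabeled arms have mean $v_i$. The stage ends as soon as an unlabeled arm has been drawn $n_i$ times in total. That arm receives label $i$, and all its later rewards have mean $v_i$.

Let $\tau$ be the earlier of the end of stage $K$ and round $T-\lceil\eps T\rceil$. After round $\tau$ no labels are given, and any unlabeled arms have mean $v_K$. All rewards are normal with unit variance. Let $\Q$ be the resulting law and $q_t$ the mean used in round $t$.

For a permutation $\sigma$ of $[K]$, let $\mathcal E_\sigma$ be the event that
\[
\text{each label $i$ that was given went to arm }\sigma(i),\qquad
J\ne\sigma(K),\qquad N_{\sigma(K)}(T)\le2\eps T.
\]
Let $\mathcal E=\bigcup_\sigma\mathcal E_\sigma$. We will show that $\Q[\mathcal E]\ge e^{-C\eps T}$.

\emph{Step 2: The state at time $\tau$.}
Call this state $(m,N)$, and index the labeled arms by their labels. For an arm with $N_i>0$, let $\bar q_i$ be the average of the means used for its draws. Let $\mathcal G\in\mathcal F_\tau$ be the event that $|m_i-\bar q_i|\le(\log T)/\sqrt{N_i}$ for all such arms. The successive noise terms of each arm are independent standard normal variables. A union bound over arms and sample sizes gives $\Q[\mathcal G]\ge1/2$.

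Every labeled arm has $N_i\ge\alpha T$. The arm with label $i\ge2$ was drawn at most $n_{i-1}-1\le\eps n_i$ times before stage $i$. Thus at least a fraction $1-\eps$ of its draws had mean $v_i$. Since $v_i\le c-\eps$ for $i\ge3$, the labeled arms satisfy $|\bar q_i-v_i|\le C\eps$ and
\[
\bar q_1=c+\delta,\qquad c\le\bar q_2\le c+\eps\delta,\qquad
\bar q_i\le(1-\eps)(c-\eps)+\eps(c+\delta)\le c-\tfrac34\eps\quad(i\ge3).
\]
On $\mathcal G$, they also satisfy $m_i=\bar q_i+o(1)$.

\emph{Step 3: The remaining rounds.}
Fix a history in $\mathcal G$ for which (O2) holds. Note that $n_K+\lceil\eps T\rceil\le2\eps T$. There are three cases.

Suppose that all $K$ labels were given. Then Lemma~\ref{lem_abandon} applies, the event in that lemma implies $\mathcal E$, and its parameter satisfies $\|\lambda-v\|\le C\eps$. Under $\Q$, the remaining rounds have law $\Prob_v$. Lemma~\ref{lem_com}, applied to these rounds with $a=C\eps^2T$, transfers the probability bound from $\Prob_\lambda$ to $\Prob_v$. Hence $\Q[\mathcal E\mid\mathcal F_\tau]\ge e^{-C\eps T}$.

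Suppose that exactly $K-1$ labels were given. Then $\lceil\eps T\rceil$ rounds remain. Index the unlabeled arm by $K$, so that $N_K\le\eps^2T$. Take $u=\min(\bar q_K,m_1)$, or $u=m_1$ if $N_K=0$. Since $\bar q_K\le\bar q_1$, the event $\mathcal G$ gives $N_K(m_K-u)^2\le2(1+1/\alpha)\log^2T\le\sqrt T$. Lemma~\ref{lem_late} applies, and $J\ne K$ implies $\mathcal E$. Lemma~\ref{lem_com} with $a=C\eps T$ again gives $\Q[\mathcal E\mid\mathcal F_\tau]\ge e^{-C\eps T}$.

Otherwise, at least two arms are unlabeled and $\lceil\eps T\rceil$ rounds remain. Both arms finish with at most $2\eps T$ draws, and one of them is not recommended. Thus $\mathcal E$ occurs surely.

Consequently, $\Q[\mathcal E_\sigma]\ge e^{-C\eps T}$ for some $\sigma$.

\emph{Step 4: Return to a fixed instance.}
Define $\mu'\in\Pi(\mu)$ by $\mu'_{\sigma(K)}=\mu_{(1)}$ and $\mu'_{\sigma(i)}=\mu_{(i+1)}$ for $i<K$. On $\mathcal E_\sigma$, there are at most $C\eps T$ rounds in which the drawn arm is $\sigma(K)$ or has no label yet. In those rounds $|q_t-\mu'_{I(t)}|\le2M$, and in all others $|q_t-\mu'_{I(t)}|\le g/2+\eps$. Lemma~\ref{lem_com} yields
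\[
-\log\Prob_{\mu'}[\mathcal E_\sigma]\le T\Bigl(\sqrt{g^2/8+C\eps}+\sqrt{C\eps}\Bigr)^2.
\]
Finally, $\Reg_{\mu'}(T,A^*)\ge\Delta(\mu)\,\Prob_{\mu'}[\mathcal E_\sigma]$, and $\eps$ can be arbitrarily small.
\end{proof}

\section{Proof Sketches of Lemma~\ref{lem_abandon} and the Two Constructions}\label{sec_sketch}

\subsection{Sketch of the proof of Lemma~\ref{lem_abandon}}

At an exact tie, fine features of the prior can determine which arm is worth drawing. We therefore keep the two leading arms a small constant distance $x$ apart. Further samples then help only if they reverse the order, which is exponentially unlikely. A full-support prior affects this calculation only through a factor $e^{o(T)}$.

The best possible gain over recommending arm $1$ at once is about $\exp(-x^2/(2V^*))$. Here $V^*$ is the largest reduction of $1/N_1+1/N_2$ that the remaining budget permits. Spending $\eps T$ rounds on arm $K$ shrinks this reduction by a constant factor. Such paths therefore supply an exponentially small share of the optimal gain. Most of the gain comes from paths that almost ignore arm $K$, and these cannot be too rare.

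\subsection{Sketch of the proofs of Theorems~\ref{thm_sharp} and~\ref{thm_incons}}

A density that vanishes fast enough near $\Delta(\lambda)=0$ gives the uniform algorithm, and hence $A^*$, a very small Bayesian regret. This yields Theorem~\ref{thm_sharp}(a). For part (b), we add pairs of small bumps that differ essentially in one coordinate. At a suitable budget, one pair dominates the Bayesian regret, and near that pair the algorithm draws almost only one arm. A dense sequence of such pairs affects every instance. In Theorem~\ref{thm_incons}, the line that carries $H'$ plays this role at all large budgets.

\section{Related Work}\label{sec_related}

\noindent\textbf{Bayes optimal identification:}
The closest work is \citet{komiyama}, from which we take the question and the use of two competing arms to hide the best one. That paper also shows that the flat-prior algorithm splits its budget equally between two arms. The dynamic program is studied by \citet{peng}, and \citet{kakq} obtain the $\Theta(1/T)$ Bayesian simple regret for Bernoulli arms under regular priors. Valuing normal samples by the reduction in posterior variance is standard in work on the knowledge gradient \citep{frazier}.

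\medskip\noindent\textbf{Ranking and selection:}
\citet{wuzhou} prove subexponential error for optimal computing budget allocation with a fixed initial sample size. \citet{liwan} show that every consistent procedure whose allocation converges to that of \citet{glynn} has exponent zero when two inferior means are tied. Their argument starts from a known limiting allocation. Theorem~\ref{thm_main} assumes neither a limiting allocation nor consistency, and Theorem~\ref{thm_incons} shows that consistency can fail.

\medskip\noindent\textbf{Frequentist lower bounds:}
The bounds of \citet{carpentier}, \citet{degenne}, and \citet{goldberger} apply to general algorithms and show a loss of order $\log K$ in the exponent. They are compatible with having a frequentist rate. Changes of measure are the usual tool in this area \citep{kaufmann}. Lemma~\ref{lem_com} is a version of the standard R\'enyi divergence bound \citep{erven}.

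\medskip\noindent\textbf{Posterior consistency:}
That full support limits the influence of the prior to a subexponential factor is the idea behind the theorem of \citet{schwartz}. \citet{russo} uses related estimates for posterior probabilities in BAI. The classical inconsistency example of \citet{freedman} is infinite-dimensional, whereas Theorem~\ref{thm_incons} needs only three normal means.

\section{Discussion}\label{sec_disc}

With three or more arms, exact Bayes optimality for a fixed full-support prior is incompatible with a frequentist rate. The polynomial order found by \citet{komiyama}, by contrast, depends on the prior. On the same instance, the regret can stay bounded away from zero or decay faster than any prescribed subexponential function.

It is essential that the prior is fixed. Consider the budget-dependent weight
\[
\exp\bigl(T\Delta(\lambda)^2/(4K)-\|\lambda\|^4\bigr).
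\]
By Eq.~\eqref{eq_unif}, the integral of the uniform algorithm's regret against this weight is bounded in $T$. The same is then true of the algorithm that minimizes the integral. Lemma~\ref{lem_transfer} shows that this algorithm has the frequentist rate $\Delta(\mu)^2/(4K)$.

We do not know whether the constant $1/8$ in Theorem~\ref{thm_main} is optimal when $\mu_{(2)}>\mu_{(3)}$. Also, both of our examples use densities that vanish when the top two arms are tied, which suggests the following question.

\begin{problem}
Is there a prior with a continuous, everywhere positive density on $\Real^3$ whose Bayes optimal algorithm has superpolynomially small regret on every instance in $\Theta$?
\end{problem}

\appendix

\section{General Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem_com}]
For $k>1$, the power $(d\Q/d\Prob_\lambda)^k$ equals $\exp\bigl(\frac{k(k-1)}2\sum_t(q_t-\lambda_{I(t)})^2\bigr)$ times the density, relative to $\Prob_\lambda$, of the law with means $\lambda_{I(t)}+k(q_t-\lambda_{I(t)})$. H\"older's inequality therefore gives
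\[
\Q[\mathcal E]\le\Prob_\lambda[\mathcal E]^{1-1/k}e^{(k-1)a}.
\]
Let $x=-\log\Prob_\lambda[\mathcal E]$. The claim is trivial unless $a<x<\infty$. In that case, $k=\sqrt{x/a}$ gives $-\log\Q[\mathcal E]\ge(\sqrt x-\sqrt a)^2$.
\end{proof}

\begin{lem}[Consequences of full support]\label{lem_support}
Let $H$ have full support, let $\mathcal C\subset\Real^K$ be compact, and let $\mathcal C_j=\{y\in\mathcal C:y_j\le\max_{i\ne j}y_i\}$. In (ii) and (iii), let $\sum_iN_i=T$.
\begin{itemize}
\item[(i)] For every $\rho>0$, we have $\inf_{y\in\mathcal C_j}H_j(B(y,\rho))>0$.
\item[(ii)] We have $Z_j(y,N)\ge e^{-o(T)}$, uniformly in $y\in\mathcal C_j$ and $N$.
\item[(iii)] Fix $\alpha,\eta>0$. For large $T$, if $y\in\mathcal C$, $\min_kN_k\ge\alpha T$, and $y_i\ge\max_{j\ne i}y_j+\eta$, then $Z_i(y,N)<Z_j(y,N)/2$ for all $j\ne i$.
\end{itemize}
\end{lem}
\begin{proof}
Cover $\mathcal C_j$ by finitely many balls of radius $\rho/2$ centered in $\mathcal C_j$. Each meets the open set $\{\ell_j>0\}$ and so has positive $H_j$-mass. Every $B(y,\rho)$ with $y\in\mathcal C_j$ contains one of them, which proves (i). Since $Z_j\ge e^{-T\rho^2/2}H_j(B(y,\rho))$ for every $\rho$, (ii) follows.

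For (iii), the measure $H_i$ is carried by the points with $\lambda_i<\lambda_k$ for some $k$. At such a point, $(\lambda_i-y_i)^2+(\lambda_k-y_k)^2\ge\eta^2/2$. Hence $Z_i\le e^{-\alpha\eta^2T/4}$, while (ii) applies to each $j\ne i$.
\end{proof}

\section{Proof of Lemma~\ref{lem_abandon}}\label{app_abandon}

\subsection{Fixed allocations}

An allocation $r$ is a vector of nonnegative integers whose sum is the remaining budget. Let $Y^r$ be the vector of empirical means after the next $r_i$ rewards of each arm $i$ are included. Let $G^r$ have independent coordinates
\[
G^r_i\sim\Normal\Bigl(m_i,\ \frac1{N_i}-\frac1{N_i+r_i}\Bigr).
\]
For every Borel set $F$,
\begin{equation}\label{eq_factor}
\int\Prob_\lambda[Y^r\in F]\,dW_j(\lambda)=\kappa_r\,\Ex\bigl[\Ind\{G^r\in F\}\,Z_j(G^r,N+r)\bigr],
\end{equation}
where $\kappa_r=\prod_i(1+r_i/N_i)^{1/2}\in[1,\alpha^{-K/2}]$. To see this, let $r_i>0$, let $p_{\lambda_i}$ be the density of $Y_i^r$, and let $\varphi_i$ be that of $G_i^r$. Bayes' formula for normal densities states that
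\[
e^{-N_i(\lambda_i-m_i)^2/2}\,p_{\lambda_i}(y)=\sqrt{1+r_i/N_i}\ \varphi_i(y)\,e^{-(N_i+r_i)(\lambda_i-y)^2/2}.
\]
Coordinates with $r_i=0$ do not change. Multiplying over $i$ and integrating gives Eq.~\eqref{eq_factor}.

Let $V(r)=\operatorname{Var}(G_1^r-G_2^r)$, and let $V^*$ be its maximum over allocations. Giving $\eps T$ or more additional rounds to arm $1$ increases $V$ by at least $\eps T/T^2$. Hence $\eps/T\le V^*\le2/(\alpha T)$. Put $\zeta=\alpha\eps/2$. Moving the draws of arm $K$ to arm $1$ shows that
\begin{equation}\label{eq_waste}
r_K>\eps T\quad\Longrightarrow\quad V(r)\le V^*-\eps/T\le(1-\zeta)V^*.
\end{equation}
Define
\[
x=m_1-m_2,\qquad \Lambda=\frac{x^2}{2V^*},\qquad \eta=\frac{\zeta x}8,\qquad
\mathcal D=\{y:\|y-m\|\le\eps/8\}.
\]
Then $\zeta\delta/16\le\eta\le\eps/4$ and
\begin{equation}\label{eq_Lambda}
\frac{\alpha\delta^2}{16}T\le\Lambda\le\frac{2\delta^2}{\eps}T\le\frac{\alpha\eps^2}{256}T.
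\end{equation}
On $\mathcal D$, each of the first two coordinates exceeds every coordinate $i\ge3$ by at least $\eps/4$. Moreover, since $N_i\ge\alpha T$,
\begin{equation}\label{eq_local}
W_1(\mathcal D^c)\le e^{-\alpha\eps^2T/128}\le e^{-2\Lambda},\qquad
\Prob[G^r\notin\mathcal D]\le2Ke^{-2\Lambda}.
\end{equation}

\subsection{A lower bound on the optimal gain}

The \emph{gain} of a continuation is
\begin{equation}\label{eq_gain}
Z_1(m,N)-L=\sum_{j\ne1}\int\Prob_\lambda[J=j]\,d(W_1-W_j)(\lambda).
\end{equation}
An optimal continuation maximizes it. Choose $r$ with $V(r)=V^*$, and let $F=\{y\in\mathcal D:y_2-y_1\ge\eta\}$. Consider the continuation that uses $r$, recommends arm $2$ if $Y^r\in F$, and recommends arm $1$ otherwise.

On $F$, Lemma~\ref{lem_support} gives $Z_1-Z_2\ge Z_1/2\ge e^{-o(T)}$ at the final state. By Eq.~\eqref{eq_factor}, the gain is at least $e^{-o(T)}\Prob[G^r\in F]$. The normal tail estimate and Eq.~\eqref{eq_local} give
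\[
\Prob[G^r\in F]\ge e^{-(1+\zeta/8)^2\Lambda-o(T)}-2Ke^{-2\Lambda}.
\]
Now $(1+\zeta/8)^2\le1+\zeta/3$, and $\Lambda$ is of order $T$ by Eq.~\eqref{eq_Lambda}. Therefore
\begin{equation}\label{eq_lower}
\text{optimal gain}\ \ge\ e^{-(1+\zeta/3)\Lambda-o(T)}.
\end{equation}

\subsection{The paths that supply the gain}

Take an optimal continuation, and let $N^+$ be its random allocation. On $\mathcal D$ we have $\ell_1\le\ell_j$ for $j\ge3$. Thus Eqs.~\eqref{eq_local} and~\eqref{eq_gain} imply
\begin{equation}\label{eq_upper}
\text{optimal gain}\ \le\ e^{-2\Lambda}+\int_{\mathcal D}\Prob_\lambda[J=2]\,dW_1(\lambda).
\end{equation}
By (O1) and Lemma~\ref{lem_support}(iii), the event $\{J=2,\,N^+=r\}$ almost surely implies that $Y^r\notin\mathcal D$ or $Y_1^r-Y_2^r<\eta$. If $r_K>\eps T$, then Eqs.~\eqref{eq_factor}, \eqref{eq_waste}, and~\eqref{eq_local}, together with $Z_1\le1$, give
\[
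\int\Prob_\lambda[J=2,\,N^+=r]\,dW_1(\lambda)
\le\alpha^{-K/2}\Bigl(2Ke^{-2\Lambda}+\exp\Bigl(-\frac{(1-\zeta/8)^2}{1-\zeta}\Lambda\Bigr)\Bigr).
\]
Here $(1-\zeta/8)^2/(1-\zeta)\ge(1-\zeta/4)(1+\zeta)\ge1+\zeta/2$. There are at most $(T+1)^K$ allocations, so those with $r_K>\eps T$ contribute at most $e^{-(1+\zeta/2)\Lambda+o(T)}$ to Eq.~\eqref{eq_upper}. This is exponentially smaller than the right side of Eq.~\eqref{eq_lower}. It follows that
\[
\int_{\mathcal D}\Prob_\lambda[J=2,\,N_K^+\le\eps T]\,dW_1(\lambda)>e^{-2\Lambda}\ge e^{-\eps T}.
\]
Since $W_1$ has mass at most one, the integrand exceeds $e^{-\eps T}$ at some $\lambda\in\mathcal D$.\qed

\section{Proof of Lemma~\ref{lem_late}}\label{app_late}

Let $\gamma=\alpha\delta$ and $\beta=e^{-\eps\gamma^2T/10}$. Define
\[
\mathcal U=\{\lambda:|\lambda_i-m_i|<\delta/4\text{ for all }i<K\},\qquad
\mathcal S=\{\lambda\in\mathcal U:0<\lambda_1-\lambda_K<2\gamma\}.
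\]
On $\mathcal U$, only arms $1$ and $K$ can be best. Outside $\mathcal U$, we have $w\le e^{-\alpha\delta^2T/32}\le\beta$.

Consider the following continuation. Draw arms $1$ and $K$ each $\lfloor\eps T/2\rfloor$ times, and ignore any other rounds. Recommend arm $1$ if the average of its new rewards exceeds that of arm $K$ by at least $\gamma$, and recommend arm $K$ otherwise. The difference of the averages has variance at most $5/(\eps T)$. On $\mathcal U\setminus\mathcal S$, the recommendation is therefore suboptimal with probability at most $\beta$. On $\mathcal S$, we have $\ell_1=0$. This continuation has loss at most $W_K(\mathcal S)+\beta$.

Next, let $\mathcal S'$ be the ball of radius $\eps\gamma$ centered at $(m_1,\dots,m_{K-1},u-3\gamma)$. It is disjoint from $\mathcal S$ because $u\le m_1$. On $\mathcal S'$,
\[
-\log w\le\tfrac12\eps^2\gamma^2T+N_K(4\gamma)^2+N_K(m_K-u)^2\le\tfrac{33}{2}\eps^2\gamma^2T+\sqrt T.
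\]
Lemma~\ref{lem_support}(i) then gives $W_K(\mathcal S')\ge e^{-17\eps^2\gamma^2T}$.

For an optimal continuation, let $p=\sup_{\lambda\in\mathcal S\cup\mathcal S'}\Prob_\lambda[J\ne K]$. Its loss is at least $W_K(\mathcal S)+W_K(\mathcal S')-p$. Comparing the two losses and using $17\eps<1/10$, we obtain
\[
p\ge e^{-17\eps^2\gamma^2T}-\beta>e^{-\eps T}.
\]
Both $\mathcal S$ and $\mathcal S'$ lie in $\{\|\lambda\|\le M+1\}$, which proves the lemma.\qed

\section{Proof of Theorem~\ref{thm_sharp}}

We extend the notation $\Reg_H$ to finite measures $H$. Rescaling $H$ does not change the minimizers.

\begin{lem}[From an average to a single instance]\label{lem_transfer}
Let $\mu\in\Theta$ and $a_T/\log T\to\infty$. If $\int_{B(\mu,T^{-1/2})}\Reg_\lambda(T,A)\,d\lambda=O(e^{-a_T})$, then $\Reg_\mu(T,A)\le e^{-(1-o(1))a_T}$.
\end{lem}
\begin{proof}
For large $T$, every $\lambda$ in the ball has the same best arm $i^*$ as $\mu$ and satisfies $\Delta(\lambda)\ge\Delta(\mu)/2$. Thus one of them has $\Prob_\lambda[J\ne i^*]\le e^{-a_T+O(\log T)}$. Apply Lemma~\ref{lem_com} with $\Q=\Prob_\mu$ and $a=1/2$.
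\end{proof}

\begin{lem}[A pair of bumps]\label{lem_bump}
Let $S\subset\Theta$ be compact and nonempty, and let $i\in[K]$, $x\in\Real$, and $0<\eps\le1/20$. There are a nonnegative $f\in C_c^\infty(\Theta)$ and a point $z$, with $|z_i-x|\le\eps$ and $\|z\|\le|x|+1$, that have the following property. Fix any finite measure $\nu$ on $S$ and any $\kappa>0$. For large $T$, every algorithm whose Bayesian regret under $\nu+\kappa f\,d\lambda$ is within $e^{-T}$ of the minimum satisfies
\[
\Prob_z[J=i,\ N_i(T)\ge(1-20\eps)T]\ge1/2.
\]
\end{lem}
\begin{proof}
Let $d=\min(1,\min_S\Delta)$ and $\gamma=d\sqrt{\eps/(128K)}$. Fix $j\ne i$. Let $y_i=y_j=x$, and let the other coordinates of $y$ equal $x-1$. With $e_i$ the $i$th unit vector, put
\[
B^\pm=B(y\pm\gamma e_i,\eps\gamma),\qquad z=y+3\eps\gamma e_i.
\]
Choose $f$ smooth and positive exactly on $B^+\cup B^-$. Arm $i$ is best on $B^+$ and arm $j$ is best on $B^-$. On both balls, $\gamma/2\le\Delta\le2\gamma$.

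Consider the algorithm that first draws each arm $\lfloor\eps T/K\rfloor$ times. If one empirical mean leads by at least $d/2$, it recommends that arm. Otherwise it spends the remaining rounds on arm $i$. It then recommends $i$ if the average of these new rewards exceeds $x$, and $j$ if not.

Except with probability $O(e^{-\gamma^2T})$, all the initial empirical means are accurate to $d/8$. In that case the algorithm is correct on $S$, and it takes the second branch on $B^\pm$. There the second branch errs with probability at most $e^{-(1-\eps)^3\gamma^2T/2}$. The minimum Bayesian regret is thus $O(e^{-(1-3\eps)\gamma^2T/2})$. For any algorithm as in the statement, there are consequently $\lambda^\pm\in B^\pm$ such that
\[
\Prob_{\lambda^+}[J\ne i]+\Prob_{\lambda^-}[J=i]=O\bigl(e^{-(1-3\eps)\gamma^2T/2}\bigr),
\]
with a constant that does not depend on the algorithm.

Apply Lemma~\ref{lem_com} twice with $\Q=\Prob_z$. For $\lambda^+$ and the event $\{J\ne i\}$, we may take $a=(1-2\eps)^2\gamma^2T/2$. For $\lambda^-$ and the event $\{J=i,\,N_i(T)<(1-20\eps)T\}$, we may take
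\[
a=\bigl((1-20\eps)(1+4\eps)^2+\eps^2\bigr)\gamma^2T/2.
\]
In both cases, the coefficient of $\gamma^2T/2$ is strictly less than $1-3\eps$. Hence the $\Prob_z$-probabilities of both events tend to zero, uniformly over these algorithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}]
We may assume that $b_T\ge\sqrt T$. Choose nonzero nonnegative functions $\chi_k\in C_c^\infty(\Theta)$ with $\bigcup_k\{\chi_k>0\}=\Theta$. Let $(i_k,x_k)$ list every pair of an arm and a rational number infinitely often. Put $\eps_k=1/(20k)$ and $T_0=0$.

We construct $h_k$ and $T_k$ inductively. Apply Lemma~\ref{lem_bump} to $(i_k,x_k,\eps_k)$, with $S$ the union of the supports of $h_1,\dots,h_{k-1},\chi_k$, to obtain $f_k$ and $z^k$. Let $h_k=\kappa_k(\chi_k+f_k)$. Choose $\kappa_k>0$ so small that all derivatives of $h_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$, and
\begin{align}
\int(1+2\|\lambda\|)\,h_k\,d\lambda&\le2^{-k}e^{-T_{k-1}},\label{eq_tail}\\
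\int\Reg_\lambda(T,\mathrm{uniform})\,h_k\,d\lambda&\le2^{-k}e^{-2b_T}\qquad\text{for all }T\ge K.\label{eq_fast}
\end{align}
The last requirement can be met by Eq.~\eqref{eq_unif}, because $b_T=o(T)$ and $h_k$ has compact support in $\Theta$. Then choose $T_k>T_{k-1}$ large enough for Lemma~\ref{lem_bump} to apply to $(h_1+\dots+h_k)\,d\lambda$.

The sum $h=\sum_kh_k$ is bounded, smooth, and positive on $\Theta$. It is integrable with a finite first moment. We take the prior proportional to $h$.

(a) By Eq.~\eqref{eq_fast} and optimality, $\int\Reg_\lambda(T,A^*)\,h\,d\lambda\le e^{-2b_T}$. Since $h$ is bounded away from zero near $\mu$, Lemma~\ref{lem_transfer} applies with $a_T=2b_T$.

(b) The regret at $\lambda$ is at most $2\|\lambda\|$. By Eq.~\eqref{eq_tail}, the terms after $h_k$ add at most $e^{-T_k}$ to the Bayesian regret of any algorithm. Hence $A^*$ satisfies the hypothesis of Lemma~\ref{lem_bump} at budget $T_k$.

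Fix an arm $i$ that is suboptimal under $\mu$ and a rational $x$. Let $k\to\infty$ along the indices with $(i_k,x_k)=(i,x)$. On the event of Lemma~\ref{lem_bump}, we can apply Lemma~\ref{lem_com} with $\Q=\Prob_{z^k}$, $\lambda=\mu$, and
\[
a=\frac{T_k}2\Bigl((|x-\mu_i|+\eps_k)^2+20\eps_k(\|\mu\|+|x|+1)^2\Bigr).
\]
That event has $J=i$, so $\limsup_TT^{-1}\log\Reg_\mu(T,A^*)\ge-(x-\mu_i)^2/2$. Letting $x\to\mu_i$ shows that the upper limit is at least zero. It is at most zero because the regret is bounded.
\end{proof}

\section{Proof of Theorem~\ref{thm_incons}}

Let $\theta=T^{-1/8}$. Call a quantity \emph{negligible} if it is $O(e^{-cT^{3/4}})$ for some $c>0$. Let $A^0$ draw arm $1$ in every round. It recommends arm $1$ if the empirical mean is positive, and arm $2$ otherwise.

\medskip\noindent\emph{Step 1: $A^*$ is almost as good as $A^0$ under $H'$.}
Consider the algorithm that first draws arm $1$ for $\lceil T/2\rceil$ rounds. If the empirical mean lies in $[-\theta,\theta]$, it continues as $A^0$. Otherwise it runs the uniform algorithm afresh on the remaining rounds.

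Under $H'$, the second branch has negligible probability if $|U|\le\theta/2$, and it has negligible error probability if $|U|>\theta/2$. Under $H''$, the set where $|\lambda_1|\le2\theta$ or $\Delta(\lambda)\le\theta$ contributes negligibly to the regret, by the form of the density. Outside that set, the algorithm takes the second branch and is correct, except with negligible probability. Comparing $A^*$ with this algorithm under $H'+H''$ gives
\begin{equation}\label{eq_near}
\Reg_{H'}(T,A^*)\le\Reg_{H'}(T,A^0)+\text{negligible}.
\end{equation}

\medskip\noindent\emph{Step 2: $A^*$ rarely leaves arm $1$ early.}
Let $S_n$ be the sum of the first $n$ rewards of arm $1$. For $0\le n\le T-\sqrt T$, define the following event for $A^*$:
\[
\mathcal B_n=\{I(1)=\dots=I(n)=1,\ I(n+1)\ne1,\ |S_n|\le\sqrt n\log T\}.
\]
We first work under the Bayesian model with prior $H'$. Let $\mathcal G_n$ be generated by the seed, all rewards of the other arms, and the first $n$ rewards of arm $1$. Then $Y_n=\Ex[U\mid\mathcal G_n]=S_n/(n+1)$ is a martingale. Its increments are independent and normal, with $\operatorname{Var}(Y_{n+1}-Y_n)=\frac1{n+1}-\frac1{n+2}$.

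The count $N=N_1(T)$ is a stopping time for $(\mathcal G_n)$, and $J$ is $\mathcal G_N$-measurable. The expected mean of the recommended arm is at most $\Ex[(Y_N)_+]$ for $A^*$, and it equals $\Ex[(Y_T)_+]$ for $A^0$. The process $(Y_n)_+$ is a submartingale, and $\mathcal B_n\in\mathcal G_n$ implies $N<T$. Therefore
\begin{align}
\Reg_{H'}(T,A^*)-\Reg_{H'}(T,A^0)
&\ge\sum_{k=0}^{T-1}\Ex\bigl[\Ind\{N\le k\}\bigl((Y_{k+1})_+-(Y_k)_+\bigr)\bigr]\notag\\
&\ge\Ex\bigl[\Ind_{\mathcal B_n}\bigl((Y_T)_+-(Y_{T-1})_+\bigr)\bigr].\label{eq_last}
\end{align}
For a standard normal $\xi$, the derivative of $\Ex[(y+\sqrt u\,\xi)_+]$ in $u$ is $(8\pi u)^{-1/2}e^{-y^2/(2u)}$. Given $\mathcal G_n$, the variances of $Y_{T-1}$ and $Y_T$ are $V=\frac1{n+1}-\frac1T$ and $V+\frac1{T(T+1)}\le1$. On $\mathcal B_n$,
\[
\frac{Y_n^2}{2V}\le\frac{T\log^2T}{2(T-n-1)}\le\sqrt T\log^2T.
\]
The right side of Eq.~\eqref{eq_last} is thus at least $\Prob[\mathcal B_n]\,e^{-\sqrt T\log^2T}/(6T(T+1))$. By Eq.~\eqref{eq_near}, $\Prob[\mathcal B_n]$ is negligible, uniformly in $n$.

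Now fix $\mu$ with $\mu_1=0$. The event $\mathcal B_n$ depends only on the seed and the first $n$ rewards of arm $1$. The likelihood ratio of these rewards under $H'$ relative to $\mu$ is $(n+1)^{-1/2}e^{S_n^2/(2(n+1))}\ge T^{-1/2}$. Hence $\Prob_\mu[\bigcup_n\mathcal B_n]\to0$.

\medskip\noindent\emph{Step 3: The recommendation.}
With $\Prob_\mu$-probability tending to one, no $\mathcal B_n$ occurs, and for all $i$ and $1\le n\le T$ the average of the first $n$ rewards of arm $i$ is within $(\log T)/\sqrt n$ of $\mu_i$. On this event, the arms other than arm $1$ receive at most $\sqrt T$ draws in total. At the final state, $w\ge e^{-O(\sqrt T)}$ on the part of the support of $H'$ with $|\lambda_1|\le T^{-1/2}$. For $k\ge3$, it follows that
\[
\int(\lambda_2-\lambda_k)\,w\,dH'=\int w\,dH'\ge e^{-O(\sqrt T)}.
\]
In contrast, $\int|\lambda_2-\lambda_k|\,w\,dH''$ is negligible. Indeed, the density contains a negligible factor where $|\lambda_1|\le\theta$, and $w$ is negligible elsewhere. Since $\ell_k-\ell_2=\lambda_2-\lambda_k$, we obtain $Z_k>Z_2$ for every $k\ge3$ and large $T$. By (O1), $J\in\{1,2\}$.\qed

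\end{document}
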